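# On the vanishing viscosity limit of optimal null controls for transport-diffusion equations

Claude

*Autonomous unpublished manuscript*

**Summary.** Et-Tahri, Bárcena-Petisco, Boutaayamou and Maniar gave conditions under which the null controllability cost of a transport-diffusion equation with Neumann conditions stays bounded as the viscosity vanishes. We ask what the optimal controls and the cost then converge to. The velocity is assumed smooth, time-independent, outgoing at the boundary and flushing. First, we prove that whenever the cost is bounded, every weak limit of null controls also cancels the state on the trajectories that leave the domain during a final interval of positive length, the *dead time*. Hence, for initial states outside a proper closed subspace, the optimal controls do not converge to the optimal control of the transport equation, however large the control time is. Secondly, we consider an uncontrolled boundary collar, crossed normally at a speed depending only on the distance to the boundary. If the domain is a ball, or if the boundary is analytic and the collar is thin, the dead time is exactly the crossing time, and bounded cost implies strong convergence of the optimal controls to an explicit limit. Thirdly, in a ball and under a pinching condition on the speed, we compute the limit of the cost for every control time.

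## 1 Introduction and main results

Adding a small viscosity is a standard way to approximate a transport equation, and one would expect it to approximate the optimal controls too. This paper shows that it does not, and identifies the problem that is approximated instead in some natural geometries.

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded smooth domain with boundary $\Gamma$ and outward unit normal $\mathbf n$, and let $\omega\subset\subset\Omega$ be open and nonempty. We write $\Omega_T$, $\omega_T$, $\Gamma_T$ for the products of these sets with $(0,T)$. For $\varepsilon\in(0,1)$ we consider
$$
\begin{cases}
\partial_ty-\varepsilon\Delta y+\mathfrak B(x)\cdot\nabla y=u\mathbf 1_\omega&\text{in }\Omega_T,\\
\partial_{\mathbf n}y=0&\text{on }\Gamma_T,\\
y(\cdot,0)=y_0&\text{in }\Omega.
\end{cases}\tag{1}
$$
The velocity $\mathfrak B\in C_c^\infty(\mathbb R^d)^d$ need not be a gradient. Its flow is denoted by $\Phi_t$, and we always assume:

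- **(H1)** $\mathfrak B\cdot\mathbf n>0$ on $\Gamma$;
- **(H2)** (flushing condition) for every $x\in\overline\Omega$ there is $t>0$ such that $\Phi_{-t}(x)\in\omega$.

Every $y_0\in L^2(\Omega)$ has a null control, that is, a control $u\in L^2(\omega_T)$ for which $y(\cdot,T)=0$; see [6].

**Definition 1.** The optimal control $u_\varepsilon$ of $y_0$ is its null control of least norm. The cost and the minimal time of uniform controllability are
$$
\mathcal K(\varepsilon,T):=\sup_{\|y_0\|_{L^2(\Omega)}=1}\|u_\varepsilon\|_{L^2(\omega_T)},\qquad
T_M:=\inf\Big\{T>0:\limsup_{\varepsilon\to0}\mathcal K(\varepsilon,T)<\infty\Big\}.
$$

By duality, $\mathcal K(\varepsilon,T)$ is the best constant in $\|\varphi(\cdot,0)\|_{L^2(\Omega)}\le\mathcal K\|\varphi\|_{L^2(\omega_T)}$ for the solutions of
$$
\partial_t\varphi+\varepsilon\Delta\varphi+\nabla\cdot(\varphi\mathfrak B)=0\ \text{ in }\Omega_T,\qquad(\varepsilon\nabla\varphi+\varphi\mathfrak B)\cdot\mathbf n=0\ \text{ on }\Gamma_T.\tag{2}
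$$

By the first main theorem of [5], $T_M<\infty$ if (H1) and (H2) hold and $\mathfrak B$ is a gradient. Our question is the following: *when the cost is bounded, do $u_\varepsilon$ and $\mathcal K(\varepsilon,T)$ converge to the optimal control and the cost of the transport equation?*

**Notations.**

- (N1) $\tau_+(x):=\sup\{t\ge0:\Phi_t(x)\in\overline\Omega\}\in[0,\infty]$ is the exit time, and $\tau_-(x):=\inf\{t\ge0:\Phi_{-t}(x)\in\overline\omega\}$.
- (N2) $J(t,x):=\det D\Phi_t(x)$ and $G(x):=\int_0^T\mathbf 1_\omega(\Phi_t(x))J(t,x)^{-1}\,dt$.
- (N3) Square roots are principal, and $p(m,\sigma):=\operatorname{Re}\sqrt{m^2/4+i\sigma}\ge m/2$. A norm without subscript is an $L^2$ norm.

By (H1), $\Omega$ is invariant under the backward flow. The transport equation ($\varepsilon=0$) therefore needs no boundary condition, and its solution is
$$
y(\Phi_t(x),t)=y_0(x)+\int_0^t(u\mathbf 1_\omega)(\Phi_s(x),s)\,ds,\qquad t<\tau_+(x).\tag{3}
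$$
The last value carried by the trajectory of $x$, at time $\min(T,\tau_+(x))$, is
$$
\mathcal R(y_0,u)(x):=y_0(x)+\int_0^T(u\mathbf 1_\omega)(\Phi_s(x),s)\,ds.
$$

**Definition 2.** Let $\vartheta\ge0$. We say that $u$ is a *null control with dead time $\vartheta$* if $\mathcal R(y_0,u)=0$ a.e. on $E_\vartheta:=\{x\in\Omega:\tau_+(x)>T-\vartheta\}$.

For $\vartheta=0$ this means $y(\cdot,T)=0$. For $\vartheta>0$ it means in addition that nothing flows out through $\Gamma$ during $(T-\vartheta,T)$. We have
$$
\|u\|^2=\int_\Omega\int_0^T|u\mathbf 1_\omega|^2(\Phi_t(x),t)\,J(t,x)\,dt\,dx.\tag{4}
$$
The Cauchy–Schwarz inequality on each trajectory then gives the cost of this problem and, when the cost is finite, its optimal control:
$$
\mathcal K_\vartheta(T)=\operatorname*{ess\,sup}_{E_\vartheta}G^{-1/2}\in(0,\infty],\qquad
u^\vartheta(\Phi_t(x),t)=-\frac{\mathbf 1_{E_\vartheta}(x)\,y_0(x)}{J(t,x)\,G(x)}\quad\text{if }\Phi_t(x)\in\omega.\tag{5}
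$$

Finally, for $\sigma\in\mathbb R$ and $x\in\overline\Omega$, we set
$$
\theta_\sigma(x):=\inf_\gamma\int_0^1\Big(p(|\mathfrak B(\gamma)|,\sigma)|\dot\gamma|-\tfrac12\mathfrak B(\gamma)\cdot\dot\gamma\Big)ds,\qquad
\delta(x):=\frac1\pi\int_{\mathbb R}\frac{\theta_\sigma(x)}{\sigma^2}\,d\sigma,\tag{6}
$$
where $\gamma$ ranges over the Lipschitz paths in $\overline\Omega$ from $\overline\omega$ to $x$. Lemma 3 below gives
$$
\delta_0:=\inf_\Gamma\delta\ \ge\ \operatorname{dist}(\omega,\Gamma)/\|\mathfrak B\|_{L^\infty(\Omega)}>0.
$$

Our first result answers the question about the controls in the negative.

**Theorem 1.** *Assume (H1) and (H2). Let $T>0$ and $\varepsilon_j\to0$ be such that $\mathcal K(\varepsilon_j,T)$ is bounded. Let $v_j$ be null controls of $y_0\in L^2(\Omega)$ for (1) with $\varepsilon=\varepsilon_j$, converging weakly to $u$. Then:*

1. *The solution (3) vanishes a.e. in $\{(x,t)\in\Omega_T:t>T-\delta(x)\}$, and $u$ is a null control with dead time $\delta_0$.*
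2. *We have $\liminf_j\mathcal K(\varepsilon_j,T)\ge\mathcal K_{\delta_0}(T)$ and*
$$
\|u-u^0\|^2\ge\int_{\{T-\delta_0<\tau_+<T\}}\frac{|y_0|^2}{G}\,dx.\tag{7}
$$
*Thus $u\ne u^0$, unless $y_0$ vanishes on the nonempty open set $\{T-\delta_0<\tau_+<T\}$.*
3. *We have $T\ge\sup_\Omega(\tau_-+\delta)$. Consequently $T_M\ge\sup_\Omega(\tau_-+\delta)$.*

The proof is given in Appendix A. To show that $\delta_0$ can be the exact dead time, we set $\rho:=\operatorname{dist}(\cdot,\Gamma)$ and introduce the following geometry.

- **(H3)** There are $0<L<L_1$ and a smooth function $b>0$ on $[0,L_1]$ such that $(x',\rho)\mapsto x'-\rho\,\mathbf n(x')$ is a diffeomorphism from $\Gamma\times[0,L_1]$ onto $\{x\in\overline\Omega:\rho\le L_1\}$, $\mathfrak B=-b(\rho)\nabla\rho$ on this set, and $\omega=\{x\in\Omega:\rho>L\}$.

The velocity is arbitrary in $\{\rho>L_1\}$. Hypothesis (H3) implies (H1) and (H2). By Lemma 3, $\delta_0$ then equals the flushing time
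$$
T_0:=\int_0^L\frac{d\rho}{b(\rho)}.
$$

**Theorem 2.** *Assume (H3) and one of the following conditions:*

1. *$\Omega$ is a ball;*
2. *$\Gamma$ is real-analytic and $L<L_0$, where $L_0>0$ is a constant depending only on $\Omega$, $L_1$ and $b$.*

*If $\limsup_{\varepsilon\to0}\mathcal K(\varepsilon,T)<\infty$, then for every $y_0\in L^2(\Omega)$,*
$$
u_\varepsilon\longrightarrow u^{T_0}\quad\text{strongly in }L^2(\omega_T).
$$

The proof is given in Appendix B. By [5], the assumption on the cost holds for all large $T$ when $\mathfrak B$ is a gradient. Our last result, proved in Appendix C, makes no such assumption.

**Theorem 3.** *Assume (H3) with $\Omega=B(0,1)$ and $\omega=B(0,a)$. Suppose that the radial speed $\beta(r):=b(1-r)$ satisfies*
$$
\max_{a\le r\le1}\frac{\beta(r)}r<2\min_{a\le r\le1}\frac{\beta(r)}r.\tag{8}
$$
*Then, for every $T>0$,*
$$
\lim_{\varepsilon\to0}\mathcal K(\varepsilon,T)=\mathcal K_{T_0}(T).
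$$
*This limit is finite if and only if $T>2T_0$. In particular $T_M=2T_0$.*

**Example 1.** Consider the model example of [5], $\Omega=B(0,1)$ and $\mathfrak B(x)=x$, with $\omega=B(0,a)$. Here $T_0=\log(1/a)$, $\tau_+(x)=\log(1/|x|)$ and $J=e^{dt}$. In every dimension, $T_M=2\log(1/a)$, and for $T>T_M$,
$$
\lim_{\varepsilon\to0}\mathcal K(\varepsilon,T)^2=\frac{d}{1-a^{-2d}e^{-dT}}\ >\ \frac d{1-a^{-d}e^{-dT}}=\mathcal K_0(T)^2.
$$
If $y_0$ is supported in $\{e^{-T}<|x|<e^{-T}/a\}$, the flow expels it before time $T$, so that $u^0=0$. Nevertheless $\lim\|u_\varepsilon\|^2\ge d\,\|y_0\|^2$.

**Remark 1.** The mechanism is the following. Between $\omega$ and $x$, viscosity attenuates the time frequency $\sigma/\varepsilon$ at least by the factor $e^{-\theta_\sigma(x)/\varepsilon}$. A signal attenuated in this way cannot stop abruptly. If it is exactly zero after $T$, it is already negligible after $T-\delta(x)$. Formula (6) is an instance of the classical relation between attenuation and delay (Kramers–Kronig, Paley–Wiener, Bode).

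The study of the cost in the vanishing viscosity limit was started by Coron and Guerrero [3] and extended to several dimensions by Guerrero and Lebeau [8]. Neumann and Robin conditions are treated in [1, 4, 5], and bounds on the minimal time appear in [7, 11, 12, 13]. In particular, Laurent and Léautaud [11] exhibit gradient flows for which the ratio of the minimal time to the flushing time is arbitrarily large. These works decide whether the cost explodes, stays bounded or tends to zero. To our knowledge, a finite nonzero limit has not been identified before. In other singular limits, the controls are known to converge to controls of the expected limit problem; see [14] for damped waves and [2] for optimal controls in homogenization.

The closest work is that of Koike and Laheurte [9]. For a constant speed $M>0$ on $(0,L)$ and a Dirichlet boundary control, they prove that the cost tends to infinity if $T<2L/M$ and to zero if $T>2L/M$. They show that the Blaschke products of the explicit spectrum converge to a pure delay, which is the one-dimensional antecedent of our dead time. Theorem 1(3) gives a lower bound of this type in every dimension and for non-gradient fields, without any spectral information. Theorem 3 shows that this bound can be attained in every dimension, and also settles the critical time in that setting.

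Several of our tools have earlier sources. Poisson's formula is used for lower bounds in [3, 13], and Agmon inequalities with real weights in [5, 8]. Subsection 3.2 combines the flatness method [15] with Ovsyannikov's iteration [16]. In Subsection 3.3, the use of a Blaschke product to pass from infinite to finite observation time comes from [9]. Our addition there is a contour that makes the estimate uniform in the angular frequency.

The paper is arranged as follows. Section 2 collects elementary lemmas. Section 3 contains the three main estimates, one for each theorem. Section 4 concludes, and Appendices A, B and C prove Theorems 1, 2 and 3.

## 2 Some preliminary results

By (H1) and the implicit function theorem, $\tau_+:\overline\Omega\to[0,\infty]$ is continuous. Moreover $(x',t)\mapsto\Phi_{-t}(x')$ is a diffeomorphism from $\Gamma\times[0,\infty)$ onto $\{\tau_+<\infty\}$. The function $\tau_-$ is lower semicontinuous. By (H2), $\mathfrak B$ does not vanish on $\overline\Omega\setminus\omega$.

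**Lemma 1.** *The solution of (1) satisfies $\sup_t\|y(t)\|\le C(\|y_0\|+\|u\|)$ with $C$ independent of $\varepsilon$. If the data $(y_0,u)$ converge strongly (resp. weakly) as $\varepsilon\to0$, then at each time the solution converges strongly (resp. weakly) in $L^2(\Omega)$ to (3).*

*Proof.* The bound is the energy estimate, since (H1) gives $\int_\Omega y\,\mathfrak B\cdot\nabla y\ge-C\|y\|^2$.

For fixed smooth data, with $u$ compactly supported, the function $y$ in (3) is smooth. The difference $z$ of the two solutions satisfies
$$
\tfrac12\tfrac{d}{dt}\|z\|^2+\varepsilon\|\nabla z\|^2\le C\|z\|^2+\varepsilon\|\nabla y\|\|\nabla z\|,
$$
so $\|z(t)\|=O(\sqrt\varepsilon)$. Strong convergence follows by density.

For weak convergence at a time $t_1$, test (1) against the solution of $\partial_t\phi+\nabla\cdot(\phi\mathfrak B)=0$ with $\phi(t_1)\in C_c^\infty(\Omega)$. It is smooth and compactly supported in $\Omega$ for $t\le t_1$, so the viscous term is $O(\varepsilon)$. ∎

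**Lemma 2.** *There is $T_1>0$ such that, for every $y_0\in L^2(\Omega)$, some control in $L^2(\omega\times(-T_1,0))$ steers the transport equation from $0$ at time $-T_1$ to $y_0$ at time $0$.*

*Proof.* By (H2) and compactness, $\ell(x):=\int_{-T_1}^0\mathbf 1_\omega(\Phi_t(x))\,dt\ge c>0$ on $\overline\Omega$ for $T_1$ large. Take $u(\Phi_t(x),t)=y_0(x)/\ell(x)$ when $x\in\Omega$ and $\Phi_t(x)\in\omega$, and $u=0$ elsewhere. ∎

**Lemma 3.** *The function $\theta_\sigma$ is nonnegative and Lipschitz, vanishes on $\omega$, and satisfies*
$$
|\nabla\theta_\sigma+\mathfrak B/2|\le p(|\mathfrak B|,\sigma)\quad\text{a.e. in }\Omega.\tag{9}
$$
*The function $\delta$ is lower semicontinuous on $\overline\Omega$, and $\operatorname{dist}(\cdot,\omega)/\|\mathfrak B\|_{L^\infty(\Omega)}\le\delta\le\tau_-$. Under (H3), $\delta=\tau_-$.*

*Proof.* The integrand in (6) is at least $(p(|\mathfrak B|,\sigma)-|\mathfrak B|/2)|\dot\gamma|\ge0$, with equality along trajectories. Extending paths shows that $\theta_\sigma$ is Lipschitz, and that $\nabla\theta_\sigma\cdot\xi\le p|\xi|-\mathfrak B\cdot\xi/2$ for all $\xi$ at points of differentiability. This is (9). Also $\theta_\sigma$ is a nondecreasing function of $|\sigma|$, and Fatou's lemma gives the semicontinuity of $\delta$.

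For $m>0$ and $0\le\phi<\pi/2$, put $\sigma=m^2\sin\phi/(2\cos^2\phi)$. Then $p=m/(2\cos\phi)$ and $dp/\sigma=d\phi/m$. An integration by parts yields
$$
\frac1\pi\int_{\mathbb R}\frac{p(m,\sigma)-m/2}{\sigma^2}\,d\sigma=\frac2\pi\int_{\sigma>0}\frac{dp}\sigma=\frac1m.\tag{10}
$$
Since $\partial_mp\le1/2$, the function $p(m,\sigma)-m/2$ is nonincreasing in $m$. Hence $\theta_\sigma\ge(p(M,\sigma)-M/2)\operatorname{dist}(\cdot,\omega)$ with $M=\|\mathfrak B\|_{L^\infty(\Omega)}$, and (10) gives the lower bound on $\delta$. Taking the trajectory as path and using (10) gives $\delta\le\tau_-$.

Under (H3), a path from $\overline\omega$ to $x\notin\omega$ crosses all the levels of $\rho$ between $L$ and $\rho(x)$. Thus $\theta_\sigma(x)\ge\int_{\rho(x)}^L(p(b,\sigma)-b/2)\,d\rho$, and $\delta\ge\tau_-$ by (10). ∎

We also need a simple form of the Liouville–Green estimate.

**Lemma 4.** *Let $I=[r_0,r_1]$ and $k\in C^1(I;\mathbb C)$, with $\operatorname{Re}k\ge c_0>0$ and $|k'|\le C_0|k|$. Let $\varepsilon^2\psi''=k^2\psi$, and set $\psi_\pm:=\psi\pm\varepsilon\psi'/k$ and $\mathcal E(r):=\exp\big(\frac1\varepsilon\int_{r_0}^r\operatorname{Re}k\big)$.*

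1. *We have $|\psi_+(r)|+|\psi_-(r)|\le e^{C_0|I|}\mathcal E(r)\,(|\psi_+(r_0)|+|\psi_-(r_0)|)$.*
2. *If $|\psi_-(r_0)|\le|\psi_+(r_0)|$, $h\ge0$ and $\varepsilon\le\varepsilon_0(c_0,C_0,|I|)$, then*
$$
|\varepsilon\psi'(r_1)+h\psi(r_1)|\ge\tfrac14e^{-C_0|I|}|k(r_1)|\,\mathcal E(r_1)\,|\psi_+(r_0)|.
$$

*Proof.* We have $\psi_\pm'=\pm\frac k\varepsilon\psi_\pm\mp\frac{k'}{2k}(\psi_+-\psi_-)$, so (1) follows from Grönwall's lemma.

For (2), we may assume $\psi_+(r_0)\ne0$. The ratio $\varrho=\psi_-/\psi_+$ solves $\varrho'=-\frac{2k}\varepsilon\varrho+\frac{k'}{2k}(1-\varrho^2)$. Thus $|\varrho|'\le C_0-c_0/\varepsilon$ wherever $\frac12\le|\varrho|\le1$. For small $\varepsilon$, it follows that $|\varrho|\le1$ and $(\log|\psi_+|)'\ge\operatorname{Re}k/\varepsilon-C_0$ on all of $I$, and that $|\varrho(r_1)|\le\frac12$. Finally, $2(\varepsilon\psi'+h\psi)=(h+k)\psi_++(h-k)\psi_-$ and $|h+k|\ge\max(|h-k|,|k|)$. ∎

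## 3 Agmon inequality, flat solutions and observability in a shell

### 3.1 An Agmon inequality at imaginary frequencies

**Proposition 1.** *Assume (H1) and (H2). There is $\Lambda>0$ such that the following holds for all $\varepsilon\in(0,1)$ and $\sigma\in\mathbb R$. If $F\in L^2(\Omega;\mathbb C)$ vanishes outside $\omega$ and $Y\in H^1(\Omega;\mathbb C)$ is a weak solution of*
$$
(\Lambda+i\sigma/\varepsilon)Y-\varepsilon\Delta Y+\mathfrak B\cdot\nabla Y=F,\qquad\partial_{\mathbf n}Y=0,
$$
*then $\|e^{\theta_\sigma/\varepsilon}Y\|\le\|F\|$.*

*Proof.* Let $m_0:=\min_{\overline\Omega\setminus\omega}|\mathfrak B|>0$ and $m:=\max(|\mathfrak B|,m_0)$. Define
$$
k=k_1+ik_2:=\sqrt{m^2/4+i\sigma},\qquad\kappa:=k_2/k_1,\qquad P:=\nabla\theta_\sigma+\mathfrak B/2.
$$
Since $\kappa=\tan(\frac12\arg k^2)$, we have $|\kappa|\le1$ and $|\nabla\kappa|\le C|k|^{-2}$. Moreover $|P|\le k_1$ and $|k|\ge m_0/2$. Hence, with $C$ independent of $\sigma$ and $\varepsilon$,
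$$
\big|\kappa P+\tfrac\varepsilon2\nabla\kappa\big|^2\le\kappa^2|P|^2+C\varepsilon.\tag{11}
$$
We claim that
$$
(1+\kappa^2)|P|^2\le\kappa\sigma+|\mathfrak B|^2/4\quad\text{a.e. in }\Omega.\tag{12}
$$
Note that $\kappa\sigma=2k_2^2$. Outside $\omega$ we have $|\mathfrak B|^2/4=k_1^2-k_2^2$, so the right-hand side is $(1+\kappa^2)k_1^2$ and (12) is (9). In $\omega$ we have $P=\mathfrak B/2$ and $\kappa^2|P|^2\le k_2^2$, which again gives (12).

Put $v:=e^{\theta_\sigma/\varepsilon}Y$ and $\mathbf j:=\operatorname{Im}(\bar v\,\varepsilon\nabla v)$. Multiply the equation by $\varepsilon(1-i\kappa)e^{2\theta_\sigma/\varepsilon}\bar Y$, integrate, and take real parts:
$$
\int_\Omega\Big[|\varepsilon\nabla v|^2+(2\kappa P+\varepsilon\nabla\kappa)\cdot\mathbf j+\Big(\varepsilon\Lambda+\kappa\sigma+\frac{|\mathfrak B|^2}4-|P|^2\Big)|v|^2+\frac\varepsilon2\mathfrak B\cdot\nabla|v|^2\Big]
=\varepsilon\operatorname{Re}\int_\Omega(1-i\kappa)F\bar v.
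$$
The sum of the first two terms is at least $-|\kappa P+\frac\varepsilon2\nabla\kappa|^2|v|^2$. By (H1), the integral of the last term is at least $-C\varepsilon\|v\|^2$. With (11) and (12), we obtain $(\Lambda-C)\|v\|^2\le\sqrt2\,\|F\|\|v\|$. It remains to take $\Lambda=C+\sqrt2$. ∎

### 3.2 Solutions in the collar that vanish after time $T$

**Proposition 2.** *Assume (H3) and condition (1) or (2) of Theorem 2. Let $L'>L$ be close enough to $L$, and set $T':=\int_0^{L'}d\rho/b$. Let $h$ be the restriction of a polynomial to $\Gamma$, and $q\in C_c^\infty(-\infty,T-T')$. For small $\varepsilon$ there is a solution of*
$$
\partial_tw_\varepsilon-\varepsilon\Delta w_\varepsilon+\mathfrak B\cdot\nabla w_\varepsilon=0\ \text{ in }\{\rho<L'\}\times\mathbb R,\qquad\partial_{\mathbf n}w_\varepsilon=0\ \text{ on }\Gamma\times\mathbb R,
$$
*that vanishes for $t\ge T$. As $\varepsilon\to0$, $\partial_\rho w_\varepsilon$ is uniformly bounded and $w_\varepsilon\to h(x')\,q(t+\tau_+(x))$ uniformly.*

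*Proof.* **Step 1. A Cauchy problem.** Primes on functions denote $\partial_\rho$. In normal coordinates, $\Delta=\partial_\rho^2+(\Delta\rho)\partial_\rho+\Delta_{\Gamma_\rho}$, where $\Delta_{\Gamma_\rho}$ is the Laplacian of the level set. For $s\in\mathbb C$ we look for $Y=Y(\rho,x',s)$ such that
$$
\varepsilon Y''+(b+\varepsilon\Delta\rho)Y'=sY-\varepsilon\Delta_{\Gamma_\rho}Y,\qquad Y|_{\rho=0}=h,\quad Y'|_{\rho=0}=0.\tag{13}
$$
Let $\jmath$ be the Jacobian of the coordinates, so that $\jmath'=\jmath\,\Delta\rho$ and $\jmath=1$ on $\Gamma$. Then $\jmath^{1/2}\Delta\,\jmath^{-1/2}=\partial_\rho^2-A(\rho)$, where $A(\rho)$ is a second order differential operator on $\Gamma$. The substitution $Y=\jmath^{-1/2}\exp(-\frac1{2\varepsilon}\int_0^\rho b)\,\psi$ turns (13) into
$$
\varepsilon^2\psi''=k^2\psi+\varepsilon a_1\psi+\varepsilon^2A\psi,\qquad k^2:=\frac{b^2}4+\varepsilon s,\quad a_1:=\frac{b'+b\Delta\rho}2,
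$$
with $\psi=h$ and $\varepsilon\psi'=\frac12(b+\varepsilon\Delta\rho)h$ at $\rho=0$.

Let $\psi_0$ solve $\varepsilon^2\psi_0''=k^2\psi_0$ with these data. Let $K(\cdot,r)$ solve the same equation with $K=0$ and $K'=1$ at $\rho=r$. We seek $\psi=\sum_n\psi_n$, where
$$
\psi_{n+1}(\rho)=\int_0^\rho K(\rho,r)\big(\varepsilon^{-1}a_1(r)+A(r)\big)\psi_n(r)\,dr.
$$
For $s\in i\mathbb R$ we have $\operatorname{Re}k\ge b/2$ and $|k'/k|\le|b'|/b$. In particular $|k(\rho)/k(r)|$ is bounded. Lemma 4(1) bounds both $K$ and $K'$, and gives
$$
|K(\rho,r)|\le C_b\min(\varepsilon,\rho-r)\exp\Big(\frac1\varepsilon\int_r^\rho\operatorname{Re}k\Big),\tag{14}
$$
where $C_b\ge1$ depends only on $b$ and $L_1$.

**Step 2. Convergence of the series.** Suppose that $\Gamma$ is analytic. Let $X_\eta$ be the space of bounded holomorphic functions on the $\eta$-neighborhood of $\Gamma$ in its complexification. For $\eta_0$ small, the functions $h$, $\jmath^{\pm1/2}$, $\Delta\rho$, $a_1$ and the coefficients of $A$ extend holomorphically to the $2\eta_0$-neighborhood, uniformly in $\rho\in[0,L_1]$. Cauchy's inequalities give $\|A(\rho)\|_{X_\eta\to X_{\eta'}}\le C(\eta-\eta')^{-2}$ for $\eta'<\eta\le\eta_0$.

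To estimate $\psi_n$ for $s\in i\mathbb R$, we pass from $X_{\eta_0}$ to $X_{\eta_0/2}$ in $n$ equal steps. Apart from the exponential in (14), each step has a kernel of norm at most $C+C_*n^2(\rho-r)$, where $C_*$ depends only on $\Omega$, $L_1$ and $b$. Integrating over the simplex, and using $(n+l)!\ge n^{n+l}e^{-n}$, we get
$$
e^{-\frac1\varepsilon\int_0^\rho\operatorname{Re}k}\|\psi_n(\rho)\|_{X_{\eta_0/2}}
\le C_h\sum_{l=0}^n\binom nlC^{n-l}(C_*n^2)^l\frac{\rho^{n+l}}{(n+l)!}
\le C_h\Big(\frac{eC\rho}n+eC_*\rho^2\Big)^n.
$$
We set $L_0:=\min(L_1,(eC_*)^{-1/2})$ and take $L'<L_0$. The series then converges on $[0,L']$.

If $\Omega$ is a ball, we work instead in the space of restrictions of polynomials of degree at most $\deg h$. It is finite-dimensional and invariant under $A$ and $a_1$. The same estimate holds with $C_*=0$, and any $L'<L_1$ is allowed.

In both cases we obtain a solution of (13) such that, for $s\in i\mathbb R$,
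$$
\|Y(\rho,\cdot,s)\|_{C^2(\Gamma)}\le C\exp\Big(\frac1\varepsilon\int_0^\rho(\operatorname{Re}k-b/2)\Big),\tag{15}
$$
with $C$ independent of $s$ and $\varepsilon$.

For arbitrary $s\in\mathbb C$, we replace (14) by the elementary bound $|K|\le(\rho-r)\exp((\rho-r)\sup|k|/\varepsilon)$. The iteration then works with the same $C_*$ and a constant $C$ depending on $\varepsilon$. Hence $Y$ is entire in $s$, with $|Y|\le C_\varepsilon\exp(C_\varepsilon|s|^{1/2})$.

**Step 3. The multiplier.** For $\operatorname{Re}s\le0$, set
$$
M_\varepsilon(s):=\exp\Big(-\frac1\varepsilon\int_0^{L'}\big(\sqrt{b^2/4-\varepsilon s}-b/2\big)\,d\rho\Big).
$$
This function is holomorphic and $|M_\varepsilon|\le1$. By (15), $\|M_\varepsilon Y\|_{C^2(\Gamma)}\le C$ on the imaginary axis. The Phragmén–Lindelöf principle gives $|M_\varepsilon Y|\le C$ for $\operatorname{Re}s\le0$. Viewing (13) as a first order equation for $Y'$, we also get $|M_\varepsilon Y'|+\varepsilon|M_\varepsilon Y''|\le C(1+|s|)$ on the axis.

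Let $\hat q(s):=\int e^{-st}q(t)\,dt$, and define
$$
w_\varepsilon(x,t):=\frac1{2\pi i}\int_{i\mathbb R}e^{s(t-T')}\,\hat q(s)\,M_\varepsilon(s)\,Y(\rho,x',s)\,ds.
$$
This is a real solution, and $\partial_\rho w_\varepsilon$ is uniformly bounded. If $t\ge T$, then $e^{s(t-T')}\hat q(s)=O(|s|^{-2})$ for $\operatorname{Re}s\le0$. Closing the contour on the left gives $w_\varepsilon(\cdot,t)=0$.

Finally, fix $s\in i\mathbb R$ and let $\varepsilon\to0$. Then $M_\varepsilon(s)\to e^{sT'}$, so $Y$, $Y'$ and $\Delta_{\Gamma_\rho}Y$ stay bounded. Dividing (13) by $b$ and integrating gives $Y=h+s\int_0^\rho Y/b+O(\varepsilon)$. Since $\tau_+=\int_0^\rho1/b$, it follows that $Y\to he^{s\tau_+}$ uniformly. Dominated convergence gives the limit of $w_\varepsilon$. ∎

### 3.3 An observability inequality in a spherical shell

In this subsection we assume the hypotheses of Theorem 3 and write $r=|x|$.

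**Proposition 3.** *Let $S>2T_0$. There are $\alpha\in(1-L_1,a)$ and $c,C>0$ such that the following holds for small $\varepsilon$. Set $\mathcal U:=\{\alpha<r<1\}$ and $\Sigma:=\{r=\alpha\}$. Every solution, with initial datum in $L^2(\mathcal U)$, of*
$$
\partial_t\varphi=\varepsilon\Delta\varphi+\nabla\cdot(\varphi\mathfrak B)\ \text{ in }\mathcal U,\qquad\partial_r\varphi=0\ \text{ on }\Sigma,\qquad\varepsilon\partial_r\varphi+\beta\varphi=0\ \text{ on }\Gamma,
$$
*satisfies $\|\varphi(S)\|_{L^2(\mathcal U)}\le Ce^{-c/\varepsilon}\|\varphi\|_{L^2(\Sigma\times(0,S))}$.*

*Proof.* **Step 1. Separation of variables.** By orthogonality, it suffices to consider
$$
\varphi=r^{-(d-1)/2}e^{-f(r)/(2\varepsilon)}\psi(r,t)\,\mathcal Y_\ell(x/r),\qquad f(r):=\int_\alpha^r\beta,
$$
where $\mathcal Y_\ell$ is a normalized spherical harmonic of degree $\ell$, and to obtain constants independent of $\ell$. (If $d=1$, then $\ell\in\{0,1\}$.) The system becomes
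$$
\varepsilon\partial_t\psi=\varepsilon^2\psi''-V\psi,\qquad\varepsilon\psi'(\alpha)=h_0\psi(\alpha),\qquad\varepsilon\psi'(1)=-h_1\psi(1).
$$
Here $h_0=\frac{\beta(\alpha)}2+\frac{\varepsilon(d-1)}{2\alpha}$ and $h_1=\frac{\beta(1)}2-\frac{\varepsilon(d-1)}2$ are positive, and
$$
V=\frac{\beta^2}4+\frac{\varepsilon^2\ell(\ell+d-2)}{r^2}+\varepsilon W,\qquad W:=-\frac{\nabla\cdot\mathfrak B}2+\varepsilon\frac{(d-1)(d-3)}{4r^2}.
$$
For a small constant $\gamma>0$, we write
$$
V=\frac{\tilde\beta^2}4+\frac{\nu^2}{r^2},\qquad\nu:=\sqrt{\varepsilon^2\ell(\ell+d-2)+\gamma},\qquad\tilde\beta:=\sqrt{\beta^2+4\varepsilon W-4\gamma/r^2}.
$$
By (8), there is $\lambda$ with $\lambda<\beta/r<2\lambda$ on $[a,1]$. We fix $\alpha$ close to $a$, then $\gamma$ and $c_1>0$ small, so that for all small $\varepsilon$,
$$
\tilde\beta\le\beta\ \text{ and }\ (1+c_1)\lambda\le\frac{\tilde\beta}r\le2\lambda\ \text{ on }[\alpha,1],\qquad\int_\alpha^1\frac{2\,dr}{\tilde\beta}\le S-c_1.\tag{16}
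$$

**Step 2. The contour.** Let $\mu_0:=\lambda\nu\ge\lambda\sqrt\gamma$, and consider the branch of hyperbola
$$
\mathcal C:=\Big\{z=\mu+i\sigma:\ \mu=\sqrt{\mu_0^2+\sigma^2}\Big\}.
$$
For $z\in\mathcal C$, put $k_\pm:=\sqrt{V\pm z}$ and $p_\pm:=\operatorname{Re}k_\pm$. Note that $V\ge\tilde\beta\nu/r\ge(1+c_1)\mu_0$ and $|z|\le\sqrt2\,\mu$.

If $\mu\le V/(1+c_1/2)$, then $V-\mu\ge c(V+|z|)$. Otherwise $|\sigma|\ge c(V+|z|)$. In both cases
$$
c\,(V+|z|)^{1/2}\le p_\pm\le|k_\pm|\le(V+|z|)^{1/2}.\tag{17}
$$
Since $|V'|\le CV$, Lemma 4 applies to $k_\pm$ with uniform constants. We claim that
$$
p_+-\frac\beta2\le\frac{2\mu}{\tilde\beta},\qquad p_+-p_-\le\frac{2\mu}{\tilde\beta}.\tag{18}
$$

For the first inequality, let $Q:=\tilde\beta/2+2\mu/\tilde\beta$, so that $Q^2\ge4\mu$. By (16), $\nu/r\le2\mu/\tilde\beta$. If we had $p_+>Q$, then $\sigma^2/(4p_+^2)\le\mu$, and therefore
$$
p_+^2=V+\mu+\frac{\sigma^2}{4p_+^2}\le\frac{\tilde\beta^2}4+\frac{4\mu^2}{\tilde\beta^2}+2\mu=Q^2,
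$$
a contradiction. So $p_+\le Q$, and we use $\tilde\beta\le\beta$.

For the second inequality, note that $\operatorname{Re}(k_+k_-)\ge0$, because the arguments of $k_+$ and $k_-$ have opposite signs. Since $\mu_0\le\tilde\beta\nu/r$,
$$
(\operatorname{Re}(k_+k_-))^2\ge\operatorname{Re}(V^2-z^2)=V^2-\mu_0^2\ge\Big(\frac{\tilde\beta^2}4-\frac{\nu^2}{r^2}\Big)^2.
$$
Hence $(p_++p_-)^2\ge\operatorname{Re}\big((k_++k_-)^2\big)=2V+2\operatorname{Re}(k_+k_-)\ge\tilde\beta^2$. On the other hand, $2p_\pm^2=|V\pm z|+V\pm\mu$ gives $p_+^2-p_-^2\le2\mu$. This proves (18).

**Step 3. The characteristic function.** For $z\in\mathbb C$, let $\phi_z$ solve $\varepsilon^2\phi_z''=(V-z)\phi_z$ with $\phi_z(\alpha)=1$ and $\varepsilon\phi_z'(\alpha)=h_0$. Set $D(z):=\varepsilon\phi_z'(1)+h_1\phi_z(1)$.

The function $D$ is entire of order at most $1/2$. Its zeros are the eigenvalues $z_j$ of the Sturm–Liouville problem. They are simple, and $z_j\ge\min V>\mu_0$. By Hadamard's theorem, $D(z)=D(0)\prod_j(1-z/z_j)$.

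Both parts of Lemma 4 apply, because $|1+h_0/k|\ge\max(1,|1-h_0/k|)$ when $\operatorname{Re}k>0$. With (17), (18) and (16), we obtain for $z\in\mathcal C$
$$
e^{-f(r)/(2\varepsilon)}|\phi_z(r)|\,\Big|\frac{D(-z)}{D(z)}\Big|
\le C\exp\Big(\frac1\varepsilon\int_\alpha^r\Big(p_+-\frac\beta2\Big)+\frac1\varepsilon\int_r^1(p_+-p_-)\Big)\le Ce^{(S-c_1)\mu/\varepsilon}.\tag{19}
$$

**Step 4. Conclusion.** By density we may assume that $\psi=\sum_{j\le N}a_je^{-z_jt/\varepsilon}\phi_{z_j}$. Set $g(t):=\psi(\alpha,t)$ and $R(z):=\sum_{j\le N}a_j/(z_j-z)$. On the imaginary axis, $R(z)=\varepsilon^{-1}\int_0^\infty e^{zt/\varepsilon}g(t)\,dt$. Thus
$$
\int_{\mathbb R}|R(i\sigma)|^2d\sigma=2\pi\varepsilon^{-1}\|g\|^2_{L^2(0,\infty)}.
$$
The function $R(z)\prod_{j\le N}\frac{z_j-z}{z_j+z}$ belongs to the Hardy space $H^2$ of the right half-plane, and has modulus $|R|$ on the axis. Cauchy's formula and the Cauchy–Schwarz inequality give, for $\mu=\operatorname{Re}z>0$,
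$$
|R(z)|\le\frac{\|g\|_{L^2(0,\infty)}}{\sqrt{2\varepsilon\mu}}\prod_{j\le N}\Big|\frac{z_j+z}{z_j-z}\Big|\le\frac{\|g\|_{L^2(0,\infty)}}{\sqrt{2\varepsilon\mu}}\Big|\frac{D(-z)}{D(z)}\Big|.
$$
All the $z_j$ lie to the right of $\mathcal C$. Orienting $\mathcal C$ upwards, the residue theorem yields
$$
\psi(r,t)=\frac1{2\pi i}\int_{\mathcal C}R(z)\phi_z(r)e^{-zt/\varepsilon}\,dz,\qquad t>0.
$$
On $\mathcal C$ we have $\mu\ge(\mu_0+|\sigma|)/2$ and $|dz|\le\sqrt2\,d\sigma$. So (19) gives, for $t\ge S$,
$$
e^{-f(r)/(2\varepsilon)}|\psi(r,t)|\le\frac C{\sqrt\varepsilon}\|g\|_{L^2(0,\infty)}\int_{\mathcal C}e^{-(t-S+c_1)\mu/\varepsilon}|dz|\le Ce^{-ct/\varepsilon}\|g\|_{L^2(0,\infty)}.\tag{20}
$$
Taking $r=\alpha$ shows that $\|g\|_{L^2(S,\infty)}\le\frac12\|g\|_{L^2(0,\infty)}$ for small $\varepsilon$. Hence $\|g\|_{L^2(0,\infty)}\le2\|g\|_{L^2(0,S)}$. Now (20) with $t=S$ proves the proposition. ∎

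**Corollary 1.** *Let $2T_0<S<T$. There are $a'\in(1-L_1,a)$ and numbers $\eta_\varepsilon\to0$ such that every solution of (2) satisfies*
$$
\|\varphi(t)\|_{L^2(\{a'<r<1\})}\le\eta_\varepsilon\|\varphi\|_{L^2(\omega_T)}\qquad\text{for }0\le t\le T-S.
$$

*Proof.* Fix $\alpha<\alpha_1<a'<a$, and let $y_0$ be supported in $\{r\ge a'\}$. By Proposition 3 and duality, there is $v\in L^2(\Sigma\times(0,S))$ with $\|v\|\le Ce^{-c/\varepsilon}\|y_0\|$ such that the solution of
$$
\partial_ty-\varepsilon\Delta y+\mathfrak B\cdot\nabla y=0\ \text{ in }\mathcal U,\quad\beta y-\varepsilon\partial_ry=v\ \text{ on }\Sigma,\quad\partial_ry=0\ \text{ on }\Gamma,\quad y(0)=y_0,
$$
vanishes at time $S$.

Let $w:=e^{-(r-\alpha)/\sqrt\varepsilon}$, so that $\varepsilon|\nabla w|^2=w^2$ and $\mathfrak B\cdot\nabla w\le0$. Multiplying the equation by $w^2y$ gives
$$
\frac12\frac d{dt}\|wy\|^2+\frac\varepsilon2\|w\nabla y\|^2+\int_\Sigma\Big(\frac\beta2y^2-vy\Big)\le C\|wy\|^2.
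$$
Consequently, in $L^2(\{\alpha<r<\alpha_1\}\times(0,S))$,
$$
\|y\|+\sqrt\varepsilon\,\|\nabla y\|\le Ce^{(\alpha_1-\alpha)/\sqrt\varepsilon}\big(e^{-(a'-\alpha)/\sqrt\varepsilon}+e^{-c/\varepsilon}\big)\|y_0\|=o(1)\|y_0\|.
$$
Let $\zeta$ be a cut-off equal to $0$ near $\{r\le\alpha\}$ and to $1$ on $\{r\ge\alpha_1\}$. Then $\zeta y$ solves (1), goes from $y_0$ to $0$ in time $S$, and has the control
$$
u=y\,\mathfrak B\cdot\nabla\zeta-2\varepsilon\nabla\zeta\cdot\nabla y-\varepsilon y\Delta\zeta,\qquad\|u\|\le\eta_\varepsilon\|y_0\|,\quad\eta_\varepsilon\to0.
$$
The result follows from the identity $(y_0,\varphi(t))=-\int_0^S(u(s),\varphi(t+s))\,ds$. ∎

## 4 Conclusions

For smooth, time-independent, outgoing and flushing velocities, optimal null control does not commute with the vanishing viscosity limit, even when the cost is bounded. The limit controls must stop the outflow a positive time before $T$. We have bounded this dead time from below in general, and found it exactly for normal flows in balls and in thin analytic collars. For pinched radial flows we have also obtained the limit of the cost and the minimal time.

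Three questions remain open:

- We do not know the exact limit problem for a general velocity, and we do not claim that $\delta$ is sharp outside the setting of Theorem 2.
- We have not computed the limit of the cost without (8). The examples of [11] suggest that some restriction is needed for $T_M=2T_0$.
- Our proofs use the Fourier transform in time, so they do not cover the time-dependent velocities of [5].

## Appendix A

**Proof of Theorem 1.**

**Step 1. Trajectories from rest to rest.** Apply the control of Lemma 2 to the viscous equation on $(-T_1,0)$, starting from $0$. By Lemma 1, the state at time $0$ is $y_0+r_j$, with $\|r_j\|\to0$. Since the cost is bounded, $r_j$ has a null control $\tilde v_j$ on $(0,T)$ with $\|\tilde v_j\|\to0$.

We continue with the control $v_j+\tilde v_j$ on $(0,T)$ and extend by zero. This gives a solution $z_j$ on $\Omega\times\mathbb R$ that vanishes outside $(-T_1,T)$, and whose control is bounded in $L^2$. By Lemma 1, $z_j(t)$ is uniformly bounded and converges weakly for each $t$ to some $z(t)$. On $[0,T]$, $z$ is the solution $y$ of (3). In particular $y(T)=0$.

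**Step 2. Attenuation implies delay.** Let $O\subset\Omega$ be a ball centered at a point $x_0$. Put
$$
\theta^O(\sigma):=\inf_O\theta_\sigma,\qquad\delta^O:=\frac1\pi\int_{\mathbb R}\frac{\theta^O(\sigma)}{\sigma^2}\,d\sigma.
$$
For $\phi\in L^2(O)$, define
$$
\mathcal F_j(s):=\int_0^\infty e^{-st}e^{-\Lambda(T-t)}\big(z_j(T-t),\phi\big)\,dt,
$$
and define $\mathcal F$ in the same way with $z$. These functions are entire and bounded for $\operatorname{Re}s\ge0$, and $\mathcal F_j\to\mathcal F$ pointwise.

For $\xi\in\mathbb R$, the function $Y=\int e^{-(\Lambda+i\xi)t}z_j(t)\,dt$ satisfies the hypotheses of Proposition 1 with $\sigma=\varepsilon_j\xi$ and $\|F\|\le C$. Since $\theta^O$ is even,
$$
|\mathcal F_j(i\xi)|\le C\exp\big(-\theta^O(\varepsilon_j\xi)/\varepsilon_j\big).
$$
For a bounded holomorphic function on a half-plane, the logarithm of the modulus is at most the Poisson integral of its boundary values [10]. After the change of variable $\sigma=\varepsilon_j\xi$, this gives for $\mu>0$ and $\nu\in\mathbb R$
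$$
\log|\mathcal F_j(\mu+i\nu)|\le\log C-\frac\mu\pi\int_{\mathbb R}\frac{\theta^O(\sigma)\,d\sigma}{\varepsilon_j^2\mu^2+(\sigma-\varepsilon_j\nu)^2}.
$$
By Fatou's lemma, $|\mathcal F(s)|\le Ce^{-\delta^O\operatorname{Re}s}$ in the right half-plane. The Paley–Wiener theorem, applied to $e^{\delta^Os}\mathcal F(s)/(1+s)\in H^2$, shows that $(z(T-t),\phi)=0$ for $0<t<\delta^O$.

Thus $z=0$ on $O\times(T-\delta^O,T)$. By monotone convergence, $\delta^O\to\delta(x_0)$ as $O$ shrinks to $x_0$. Hence $y=0$ a.e. in $\{t>T-\delta(x)\}$.

**Step 3. End of the proof of (1).** On $\{\tau_+>T\}$, we have $\mathcal R(y_0,u)=0$ because $y(T)=0$. If $T-\delta_0<\tau_+(x)\le T$, the semicontinuity of $\delta$ gives $t>T-\delta(\Phi_t(x))$ for $t$ close to $\tau_+(x)$. By Step 2, Fubini's theorem and (3), $\mathcal R(y_0,u)(x)=0$ for almost every such $x$.

**Step 4. Proof of (2).** By (1), (4) and the Cauchy–Schwarz inequality, $\|u\|^2\ge\int_{E_{\delta_0}}|y_0|^2/G$. For every $y_0$, we apply this to a weak limit of the optimal controls along a subsequence realizing the lower limit of the cost. This yields $\mathcal K_{\delta_0}(T)\le\liminf_j\mathcal K(\varepsilon_j,T)$.

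In particular $\mathcal K_0(T)<\infty$, so $u^0$ is defined. It vanishes on the trajectories issued from $\{T-\delta_0<\tau_+<T\}$. The Cauchy–Schwarz inequality on these trajectories gives (7).

**Step 5. Proof of (3).** Suppose that $T<\tau_-(x)+\delta(x)$ for some $x\in\Omega$. Then $x\notin\overline\omega$, so both terms are positive, and there is $t\in(0,T)$ with $T-\delta(x)<t<\tau_-(x)$. By lower semicontinuity, these inequalities persist near $(x,t)$.

Take $y_0=1$, and let $u$ be a weak limit point of its optimal controls. Near $(x,t)$, formula (3) gives $y=1$, whereas (1) gives $y=0$. This is a contradiction. ∎

## Appendix B

**Proof of Theorem 2.** By Theorem 1(3), $T\ge2T_0$. In $L^2(\Omega)\times L^2(\omega_T)$, let $\mathcal N_\varepsilon$ be the subspace of pairs $(y_0,u)$ such that $u$ is a null control of $y_0$ for (1). Let $\mathcal L$ be the closed subspace of pairs whose distance to $\mathcal N_\varepsilon$ tends to $0$. We first show that $(y_0,u^{T_0})\in\mathcal L$. Fix $(\phi_0,\phi)\in\mathcal L^\perp$.

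**Step 1. Trajectories supported in $\omega$.** Any $y\in C_c^\infty(\omega\times[0,T))$ solves (1) with the control $\partial_ty+\mathfrak B\cdot\nabla y-\varepsilon\Delta y$. Hence $(y(0),\partial_ty+\mathfrak B\cdot\nabla y)\in\mathcal L$.

Under (H3), $\omega$ is backward invariant, and $(x,t)\mapsto(\Phi_t(x),t)$ maps
$$
\mathcal W:=\{(x,t):x\in\omega,\ 0\le t<\min(T,\tau_+(x)-T_0)\}
$$
diffeomorphically onto $\omega\times[0,T)$. With $\tilde y(x,t):=y(\Phi_t(x),t)$, orthogonality reads
$$
\int_{\mathcal W}\partial_t\tilde y\,\big(\phi(\Phi_t(x),t)J(t,x)-\phi_0(x)\big)\,dx\,dt=0.
$$
Since $\partial_t\tilde y$ is an arbitrary element of $C_c^\infty(\mathcal W)$, the bracket vanishes. It follows that, for every pair $(y_0,u)$,
$$
(y_0,\phi_0)_{L^2(\Omega)}+(u,\phi)_{L^2(\omega_T)}=\int_\Omega\phi_0\,\mathcal R(y_0,u)\,dx.\tag{21}
$$

**Step 2. Trajectories that cross the collar.** Let $L'$, $h$, $q$ and $w_\varepsilon$ be as in Proposition 2, and let $w$ be the limit of $w_\varepsilon$. Let $\zeta(\rho)$ be a cut-off equal to $1$ near $[0,L]$ and to $0$ near $[L',\infty)$.

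The function $\zeta w_\varepsilon$ solves (1) and vanishes at time $T$. Its control
$$
w_\varepsilon\,\mathfrak B\cdot\nabla\zeta-2\varepsilon\zeta'\partial_\rho w_\varepsilon-\varepsilon w_\varepsilon\Delta\zeta
$$
is supported in $\omega$ and converges strongly. Thus $(\zeta w(0),\,w\,\mathfrak B\cdot\nabla\zeta)\in\mathcal L$.

The transport solution associated with this pair is $\zeta w$. So $\mathcal R$ equals $h(x')q(t)$ at the point $\Phi_{-t}(x')$ for $(x',t)\in\Gamma\times(0,T]$, and vanishes on $\{\tau_+>T\}$. The products $h(x')q(t)$ span a dense subspace of $L^2(\Gamma\times(0,T-T'))$. By (21), $\phi_0=0$ a.e. on $\{\tau_+<T-T'\}$.

Letting $L'\downarrow L$, we find that $\phi_0=0$ a.e. outside $E_{T_0}$. Hence (21) vanishes for the pair $(y_0,u^{T_0})$, which is defined by Theorem 1(2). Therefore $(y_0,u^{T_0})\in\mathcal L^{\perp\perp}=\mathcal L$.

**Step 3. Convergence.** There are pairs $(y_0^\varepsilon,v_\varepsilon)\in\mathcal N_\varepsilon$ converging strongly to $(y_0,u^{T_0})$. Adding to $v_\varepsilon$ the optimal control of $y_0-y_0^\varepsilon$ gives
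$$
\|u_\varepsilon\|\le\|v_\varepsilon\|+\mathcal K(\varepsilon,T)\|y_0-y_0^\varepsilon\|,
$$
so that $\limsup\|u_\varepsilon\|\le\|u^{T_0}\|$. By Theorem 1, every weak limit point of $u_\varepsilon$ is a null control with dead time $\delta_0=T_0$. Since $u^{T_0}$ is the unique such control of least norm, $u_\varepsilon\rightharpoonup u^{T_0}$. The bound on the norms makes the convergence strong. ∎

## Appendix C

**Proof of Theorem 3.** Theorem 1(2) gives $\liminf_{\varepsilon\to0}\mathcal K(\varepsilon,T)\ge\mathcal K_{T_0}(T)$ for every $T>0$.

The trajectory of $x\in\overline\omega$ leaves $\overline\omega$ for good at the time $\tau_\omega(x):=\tau_+(x)-T_0\in[0,\infty]$. Thus
$$
G(x)=\int_0^{\min(T,\tau_\omega(x))}J(t,x)^{-1}dt
$$
is continuous on $\overline\omega$, positive in $\omega$ and zero on $\partial\omega$. If $T\le2T_0$, then $\omega\subset E_{T_0}$. So $\mathcal K_{T_0}(T)=\infty$, and the theorem is proved in this case.

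Let now $2T_0<S<T$, and set
$$
G_S:=\min\{G(x):x\in\overline\omega,\ \tau_\omega(x)\ge T-S\}>0.
$$
We will prove that
$$
\limsup_{\varepsilon\to0}\mathcal K(\varepsilon,T)^2\le1/G_S.\tag{22}
$$
This suffices. Indeed, by compactness, $G_S$ tends to the minimum of $G$ on $\{\tau_\omega\ge T-2T_0\}$ as $S\downarrow2T_0$. This set is the closure of the open set $E_{T_0}$, because $\tau_\omega$ increases along backward trajectories. So the minimum equals $\mathcal K_{T_0}(T)^{-2}$, and it is positive.

**Step 1. A weight.** Let $a'$ and $\eta_\varepsilon$ be given by Corollary 1, and let $0<\gamma<G_S$. Choose smooth functions with values in $[0,1]$ as follows:

- $\chi_1\in C_c^\infty(\omega)$ equals $1$ on $\omega$ except in a layer near $\partial\omega$, so thin that $\int_0^T\chi_1(\Phi_t(x))J(t,x)^{-1}dt\ge G(x)-\gamma$ on $\omega$;
- $\chi_2\in C_c^\infty(\{a'<r<a\})$ is radial and not identically zero;
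- $\chi_3(t)$ is positive on $[0,T-S)$ and vanishes for $t\ge T-S$.

For $N>0$, put $\chi(x,t):=\chi_1(x)+N\chi_2(x)\chi_3(t)$ and
$$
g(x,t):=\int_t^T\chi(\Phi_{s-t}(x),s)\,J(s-t,x)^{-1}\,ds.
$$
The function $g$ is smooth and nonnegative, and it solves $\partial_tg+\mathfrak B\cdot\nabla g-g\,\nabla\cdot\mathfrak B=-\chi$. Its support in $x$ lies in a fixed compact subset of $\omega$, since the balls $B(0,r)$ with $r$ close to $a$ are backward invariant.

Let $|x|\le a'$. If $\tau_\omega(x)\ge T-S$, then $g(x,0)\ge G_S-\gamma$ by the choice of $\chi_1$. If $\tau_\omega(x)\le T-S$, the trajectory of $x$ crosses the annulus $\{a'<r<a\}$ before time $T-S$. The coefficient of $N$ in $g(x,0)$ is then positive, and it is bounded below by compactness. We can therefore fix $N$ so that
$$
g(\cdot,0)\ge G_S-\gamma\quad\text{on }\overline B(0,a').
$$

**Step 2. The weighted energy.** Let $\varphi$ solve (2) with $\|\varphi\|_{L^2(\omega_T)}=1$. Integration by parts produces no boundary term, and gives
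$$
\frac d{dt}\int_\Omega g\varphi^2\,dx=-\int_\Omega(\chi+\varepsilon\Delta g)\varphi^2\,dx+2\varepsilon\int_\Omega g|\nabla\varphi|^2\,dx.
$$
We integrate over $(0,T)$, and use $g(\cdot,T)=0$ and Corollary 1:
$$
(G_S-\gamma)\int_{B(0,a')}|\varphi(x,0)|^2\,dx\le\int_{\omega_T}(\chi+\varepsilon\Delta g)\varphi^2\,dx\,dt\le1+NT\eta_\varepsilon^2+C\varepsilon.
$$
Corollary 1 also bounds the integral of $|\varphi(\cdot,0)|^2$ over $\{a'<r<1\}$ by $\eta_\varepsilon^2$. Letting $\varepsilon\to0$ and then $\gamma\to0$ proves (22). ∎
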